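# A TIGHT TRADE-OFF BETWEEN ITERATIONS AND CENTERING IN NESTEROV-TODD STEP INFEASIBLE INTERIOR-POINT METHODS FOR SECOND-ORDER CONE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kheirfam's infeasible interior-point method for second-order cone optimization combines a pure affine-scaling feasibility step with separate centering steps. We ask how much centering is needed. Let $N\ge2$ be the number of cones, let $L\ge20$ be the logarithm of the required reduction of the gap and the residuals, and let the starting point dominate an optimal pair in trace. We consider first-order Nesterov-Todd steps of length at most one that reduce the residuals and the barrier parameter at the same rate. If their total centering weight is at most $B$, the optimal worst-case number of steps is $\Theta(NL^2/(1+B)+\sqrt N L)$. The lower bound assumes no neighborhood of the central path. Under its own assumptions and with barrier update $1/(7N)$, Kheirfam's method takes $O(L)$ centering steps in total, independently of $N$, and this order is attained. For linear optimization we prove the lower bound up to a factor $O(\log^2(NL))$, provided that the iterates stay in a fixed wide neighborhood and $\log(NL)$ is at most a small multiple of $\sqrt N$.

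**Keywords:** Second-order Cone Optimization, Infeasible Interior-point Method, Affine Scaling, Centering Step, Iteration Lower Bound.

**MSC:** 90C51, 90C60.

## 1. INTRODUCTION

Let $\mathcal K\subseteq\mathbf R^n$ be a product of $N$ cones of the form $\mathcal L^d=\{x\in\mathbf R^d: x_1\ge\|x_{2:d}\|\}$. Second-order cone optimization (SOCO) deals with the pair

$$\min\{c^Tx:\ Ax=b,\ x\in\mathcal K\},\qquad (P)$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K\},\qquad (D)$$

where $A$ has full row rank. We allow $d=1$, so linear optimization (LO) with $N$ variables is included.

The infeasible interior-point methods (IIPMs) studied here start from $x^0=s^0=\xi e$, $y^0=0$, with residuals $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. They stop at an *$\epsilon$-solution*, where $x^Ts$ and both residual norms are at most $\epsilon$. Put

$$L:=\log\frac{\max\{2N\xi^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}.$$

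We assume that there is an optimal pair with zero gap such that

$$\operatorname{tr}(x^*+s^*)\le2N\xi. \tag{H}$$

This holds automatically if the starting point is feasible. It also follows from the customary assumption

$$x^*+s^*\preceq_{\mathcal K}\xi e. \tag{H$'$}$$

Roos [14] introduced full-step IIPMs for LO, and Zangiabadi, Gu and Roos [21] carried them over to SOCO. Kheirfam [8] removed the centering term from the feasibility step, which thereby becomes a primal-dual affine-scaling step. His bound of $35NL$ steps consists of $7NL$ feasibility steps and $28NL$ centering steps. The method in [15] has no separate centering steps, but every one of its directions contains a centering term. Kheirfam's method keeps the two tasks apart, so it raises a precise question: *how many centering steps does it need, and what does it cost to take fewer?*

Two special cases are classical for feasible LO. Without centering, $O(NL^2)$ steps suffice, by Monteiro, Adler and Resende [11]. With a centering step after each affine-scaling step, $O(\sqrt NL)$ steps suffice, by Mizuno, Todd and Ye [10]. From an infeasible start, the latter order is obtained in [7, 20] by adding artificial variables. Lower bounds have been given by Todd and Ye [18] for long-step methods, and in [1, 3, 12] by means of strongly curved central paths. None of these lower bounds exceeds the order $\sqrt NL$, and none depends on the amount of centering.

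In this paper we determine the whole trade-off. Each first-order Nesterov-Todd (NT) step receives a centering weight $\gamma\in[0,1]$, equal to $0$ for a feasibility step and to $1$ for a full centering step. We prove the following for $N\ge2$ and $L\ge20$.

- Under (H), the optimal worst-case number of steps with total weight at most $B$ is $\Theta(NL^2/(1+B)+\sqrt NL)$ (Theorem 5.2). The lower bound holds on one explicit problem for each $N$, for every choice of the step parameters that keeps the iterates interior.
- Under (H′), Kheirfam's method with barrier update $1/(7N)$ takes $O(L)$ centering steps rather than $O(NL)$, and this is sharp (Corollaries 4.7 and 5.3).
- For LO the lower bound holds up to a factor $O(\log^2(NL))$, for iterates in a fixed wide neighborhood and $\log(NL)$ at most a small multiple of $\sqrt N$ (Theorem 5.6). In this setting no step size rule improves the $O(NL^2)$ bound for affine scaling by more than that factor.

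We know of no earlier result of this kind, but several ingredients have precedents. The additive accumulation of the error of affine-scaling steps is the idea of [11]. Counting steps by an integral along the central path goes back to [13, 17]. Gu and Roos [5] showed that the usual estimate for a single feasibility step cannot be improved in order, so we prove an estimate on average. Our hard problems use repeated constraints, as in [3]. The LO problem also uses a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [2]; see also [6].

Section 2 collects the Jordan algebra facts that we need. Section 3 defines the steps and the algorithm, and Section 4 analyzes the algorithm. Section 5 contains the lower bounds, and Section 6 some final remarks.

## 2. PRELIMINARIES

On each block, $x\circ s=(x^Ts;\ x_1s_{2:d}+s_1x_{2:d})$, the identity is $(1;0)$, and the two eigenvalues of $x$ are $x_1\pm\|x_{2:d}\|$. They coincide if $d=1$. A vector in $\mathbf R^n$ thus has $2N$ eigenvalues, whose sum is its trace. We write $\langle x,s\rangle=\operatorname{tr}(x\circ s)=2x^Ts$ and $\|x\|_F^2=\langle x,x\rangle$. The symbol $\preceq$ denotes the order of $\mathcal K$ for vectors and the semidefinite order for matrices.

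We use the following standard facts [4].

- For $x,s\in\mathcal K$ one has $\langle x,s\rangle\ge\lambda_{\min}(x)\operatorname{tr}(s)\ge\lambda_{\min}(x)\|s\|_F$.
- For $u\in\operatorname{int}\mathcal K$, the quadratic representation $P(u)$ is a positive definite automorphism of $\mathcal K$, and $(P(u)x)^{-1}=P(u)^{-1}x^{-1}$.
- If $0\prec u\preceq u'$, then $P(u)\preceq P(u')$.

For $x,s\in\operatorname{int}\mathcal K$ and $\mu>0$, let $w$ be the NT-scaling point, defined by $P(w)s=x$, and put

$$v:=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad \delta:=\tfrac12\|v^{-1}-v\|_F,\qquad \psi:=\|v^2-e\|_F .$$

Comparing eigenvalues gives

$$\frac{\psi}{\sqrt{1+\psi}}\le2\delta\le\frac{\psi}{\sqrt{1-\psi}}, \tag{1}$$

the second inequality for $\psi<1$.

**Lemma 2.1.** (Proposition 21 and Lemma 30 in [16]) *The quantity $\psi=\psi(x,s;\mu)$ does not change if $(x,s)$ is replaced by $(P(u)x,P(u)^{-1}s)$ with $u\in\operatorname{int}\mathcal K$. Moreover, $\psi\le\|x\circ s/\mu-e\|_F$.*

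**Lemma 2.2.** (cf. Lemma 6.1 in [19]) *If $x,s\in\operatorname{int}\mathcal K$ and $(x+t\Delta x)\circ(s+t\Delta s)\in\operatorname{int}\mathcal K$ for $0\le t\le1$, then $x+\Delta x$ and $s+\Delta s$ lie in $\operatorname{int}\mathcal K$.*

**Lemma 2.3.** *For all $d,d'\in\mathbf R^n$, one has $\|d\circ d'\|_F\le\frac14\big(\|d+d'\|_F^4+\|d-d'\|_F^4\big)^{1/2}$.*

*Proof.* We have $4\,d\circ d'=(d+d')^2-(d-d')^2$. The two squares have a nonnegative inner product, and $\|u^2\|_F\le\|u\|_F^2$ for all $u$. □

## 3. THE STEPS AND THE ALGORITHM

### 3.1. *The Perturbed Problems*

For $0<\nu\le1$, we call $(x,y,s)$ *$\nu$-feasible* if

$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0,\qquad x,s\in\operatorname{int}\mathcal K.$$

The point $\nu(x^0,y^0,s^0)+(1-\nu)(x^*,y^*,s^*)$ is $\nu$-feasible. Hence there is a unique $\nu$-feasible point with $x\circ s=\mu e$, where here and below $\mu=\nu\xi^2$. We denote it by $(x(\nu),y(\nu),s(\nu))$. It depends smoothly on $\nu$.

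### 3.2. *The Centering Weight*

Let $\theta\in[0,1)$ and $\gamma\in[0,1]$. The *$(\theta,\gamma)$-step* from a $\nu$-feasible point adds the unique solution of

$$\begin{aligned}A\Delta x&=\theta\nu r_b^0,\\ A^T\Delta y+\Delta s&=\theta\nu r_c^0,\\ \sqrt\mu\,v\circ\big(P(w)^{-1/2}\Delta x+P(w)^{1/2}\Delta s\big)&=\mu\big[(1-\theta)\gamma\,(e-v^2)-\theta v^2\big],\end{aligned} \tag{2}$$

and multiplies $\nu$ and $\mu$ by $1-\theta$.

The $(\theta,0)$-step is the feasibility step of [8], and the $(0,1)$-step is the full centering step. More generally, take the NT direction that aims at $\sigma\mu$ and at $\sigma$ times the current residuals, where $\sigma\in[0,1]$. A step of length $\alpha\in(0,1]$ along it has

$$\theta=\alpha(1-\sigma),\qquad(1-\theta)\gamma=\alpha\sigma. \tag{3}$$

A *run* is a finite sequence of $(\theta_k,\gamma_k)$-steps from $(\xi e,0,\xi e)$ whose iterates all lie in $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$. We denote its number of steps by $K$ and its *centering weight* by $\Gamma:=\sum_k\gamma_k$. The parameters may be chosen in any way, even with knowledge of the solution.

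### 3.3. *The Algorithm*

Write the $(\theta,0)$-step as $\Delta x=\theta\sqrt\mu P(w)^{1/2}d_x$ and $\Delta s=\theta\sqrt\mu P(w)^{-1/2}d_s$. Then $d_x$ and $d_s$ do not depend on $\theta$, and $d_x+d_s=-v$. Put $D:=\|d_x\circ d_s\|_F$.

> **Algorithm 1**
>
> **Input:** $\epsilon>0$, $\xi>0$, and a cap $\bar\theta\in(0,\frac12]$.
>
> $x:=s:=\xi e$; $y:=0$; $\nu:=1$;
>
> **while** $(x,y,s)$ is not an $\epsilon$-solution **do**
>
> - take the $(\theta,0)$-step with the largest $\theta\le\bar\theta$ such that $\theta^2D\le0.52\,(1-\theta)$;
> - **while** $\delta\ge\frac1{16}$ **do** take the $(0,1)$-step.

If the algorithm takes $K_f$ feasibility steps and $K_c$ centering steps, then $K=K_f+K_c$ and $\Gamma=K_c$.

## 4. ANALYSIS OF THE ALGORITHM

Dividing $b$ and $c$ by $\xi$ divides all iterates by $\xi$. In the lemmas of this section we therefore take $\xi=1$, so that $\mu=\nu$.

### 4.1. *The Effect of the Two Steps*

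**Lemma 4.1.** *All iterates of Algorithm 1 are interior and have $\psi\le\frac23$. The same holds for every point on a feasibility step, with its own value of $\nu$. Each feasibility step starts from a point with $\psi<0.134$. For every initial part of the run,*

$$K_c\le30\sum_k\frac{\theta_k^2}{1-\theta_k}D_k, \tag{4}$$

*where the sum is over the feasibility steps.*

*Proof.* By (1), $\delta<\frac1{16}$ implies $\psi<0.134$, and $\delta\ge\frac1{16}$ implies $\psi\ge0.117$. For $0\le\theta'\le\theta$,

$$(v+\theta'd_x)\circ(v+\theta'd_s)=(1-\theta')\Big(v^2+\frac{\theta'^2}{1-\theta'}\,d_x\circ d_s\Big).$$

The bracket is within distance $0.134+0.52<\frac23$ of $e$. By Lemmas 2.1 and 2.2, these points are interior and have $\psi\le\frac23$, and the step increases $\psi$ by at most $\theta^2D/(1-\theta)$.

The scaled directions $d,d'$ of a centering step are orthogonal, with sum $v^{-1}-v$. For $\psi\le\frac23$, Lemma 2.3 and (1) give

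$$\|d\circ d'\|_F\le\frac{(2\delta)^2}{2\sqrt2}\le\frac{\psi^2}{2\sqrt2\,(1-\psi)}\le\frac\psi{\sqrt2}.$$

Since $(v+td)\circ(v+td')=(1-t)v^2+te+t^2d\circ d'$, the new point is interior and has $\psi^+\le\psi/\sqrt2$. So each centering step lowers $\psi$ by at least $0.117(1-1/\sqrt2)>\frac1{30}$. Initially $\psi=0$, and (4) follows. □

At the start of a feasibility step we thus have

$$0.866\,e\preceq v^2\preceq1.134\,e,\qquad\|v\|_F^2\le2N+0.134\sqrt{2N}\le2.19N. \tag{5}$$

### 4.2. *A Mean-Square Bound for the Feasibility Direction*

Let $\mathcal N$ be the null space of $AP(w)^{1/2}$. As in [14, 8], let $q$ be the common point of $d_x+\mathcal N$ and $d_s+\mathcal N^\perp$. The vectors $d_x-q$ and $d_s-q$ are orthogonal, so

$$\|d_x-d_s\|_F=\|v+2q\|_F. \tag{6}$$

The components of $q$ in $\mathcal N^\perp$ and $\mathcal N$ are the shortest vectors of $d_x+\mathcal N$ and $d_s+\mathcal N^\perp$, respectively. Therefore

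$$\|q\|_F^2=\min_{Au=r_b^0}\langle u,\nu P(w)^{-1}u\rangle+\min_{u\in r_c^0+\operatorname{im}A^T}\langle u,\nu P(w)u\rangle. \tag{7}$$

Put $\hat x=e-x^*$ and $\hat s=e-s^*$. Every $\nu$-feasible point satisfies

$$x-x^*-\nu\hat x\in\ker A,\qquad s-s^*-\nu\hat s\in\operatorname{im}A^T. \tag{8}$$

Following the standard argument for IIPMs [9], we expand the inner product of these two orthogonal vectors and discard $\langle x,s^*\rangle+\langle x^*,s\rangle\ge0$. With (H), this gives

$$\operatorname{tr}(x+s)\le\|v\|_F^2+2N\nu+(1-\nu)\operatorname{tr}(x^*+s^*)\le\|v\|_F^2+2N. \tag{9}$$

Let $\bar q(t)$ be the vector $q$ at the center $(x(\nu),s(\nu))$ with $\nu=\exp(-t)$.

**Lemma 4.2.** *For every $T\ge0$, one has $\int_0^T\|\bar q(t)\|_F^2\,dt\le2N(T+2)$.*

*Proof.* Let a dot denote $d/dt$ along the centers. Differentiating the feasibility equations and $s=\nu x^{-1}$ shows that $(\dot x,\dot s)$ is the feasibility direction at the center. Hence $d_x+d_s=-e$ and $\langle\dot x,\dot s\rangle=\nu\langle d_x,d_s\rangle$. Differentiating (8) gives $\langle\dot x+\nu\hat x,\dot s+\nu\hat s\rangle=0$, that is,

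$$-\langle d_x,d_s\rangle=\dot\Phi,\qquad\Phi:=\langle\hat x,s\rangle+\langle\hat s,x\rangle-\nu\langle\hat x,\hat s\rangle.$$

We have $\langle\hat x,\hat s\rangle=2N-\operatorname{tr}(x^*+s^*)\ge0$. Hence $\Phi=2N$ at $t=0$, and $\Phi\le\operatorname{tr}(x+s)\le4N$ for all $t$, by (9). By (6),

$$\int_0^T\|e+2\bar q\|_F^2\,dt=\int_0^T(2N+4\dot\Phi)\,dt\le2NT+8N.$$

It remains to use $\|\bar q\|_F^2\le\frac12\|e+2\bar q\|_F^2+N$. □

The next two lemmas transfer this bound to the iterates.

**Lemma 4.3.** *If $(x,y,s)$ is $\nu$-feasible and $\psi\le\frac23$, then $x(\nu)\preceq3x$ and $s(\nu)\preceq3s$.*

*Proof.* Put $u=P(w)^{-1/2}x(\nu)/\sqrt\nu$, so that $u^{-1}=P(w)^{1/2}s(\nu)/\sqrt\nu$. Both points are $\nu$-feasible, so $\langle u-v,u^{-1}-v\rangle=0$. Equivalently,

$$\langle v,\,u+u^{-1}-2e\rangle=\|v-e\|_F^2.$$

Here $\lambda_{\min}(v)\ge1/\sqrt3$ and $\|v-e\|_F\le\psi/(1+\lambda_{\min}(v))\le1-1/\sqrt3$. Since $u+u^{-1}-2e\in\mathcal K$, every eigenvalue $\lambda$ of $u$ satisfies $\lambda+1/\lambda\le\sqrt3+1/\sqrt3$. Thus $u,u^{-1}\preceq\sqrt3\,e\preceq3v$. □

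**Lemma 4.4.** *Consider a feasibility step of Algorithm 1 from $\nu$ to $(1-\theta)\nu$, and let $\nu'=\exp(-t)$ lie between these values. Then $\|q\|_F^2\le144\,\|\bar q(t)\|_F^2$.*

*Proof.* Write $\nu'=(1-\theta')\nu$. From $(d_x-d_s)^2=v^2-4\,d_x\circ d_s$, the step rule and (5),

$$\tfrac14\theta^2(d_x-d_s)^2\preceq\big(0.284\,\theta^2+0.52(1-\theta)\big)e\preceq0.52\,e.$$

Hence $v+\theta'd_x=(1-\frac{\theta'}2)v+\frac{\theta'}2(d_x-d_s)\preceq2e$, and likewise $v+\theta'd_s\preceq2e$. Applying Lemma 4.3 to this intermediate point gives

$$x(\nu')\preceq6\sqrt\nu\,w,\qquad s(\nu')\preceq6\sqrt\nu\,w^{-1}.$$

The scaling point of the center is $\bar w=x(\nu')/\sqrt{\nu'}$, and $\bar w^{-1}=s(\nu')/\sqrt{\nu'}$. As $\nu'\ge\nu/2$,

$$\nu'P(\bar w)^{-1}=\nu'^2P(x(\nu'))^{-1}\succeq\tfrac1{144}\,\nu P(w)^{-1}.$$

In the same way, $\nu'P(\bar w)\succeq\frac1{144}\nu P(w)$. Now use (7). □

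**Lemma 4.5.** *If an initial part of the run ends at $\nu=\exp(-T)$, then its feasibility steps satisfy $\sum_k\theta_k\le T$ and $\sum_k\theta_kD_k\le600N(T+2)$.*

*Proof.* The $k$-th feasibility step covers a $t$-interval of length $-\log(1-\theta_k)\ge\theta_k$. This proves the first claim. With Lemmas 4.2 and 4.4 it also gives $\sum_k\theta_k\|q_k\|_F^2\le288N(T+2)$. Finally, by Lemma 2.3, (5) and (6),

$$D\le\tfrac14\big(\|v\|_F^2+\|v+2q\|_F^2\big)\le1.65N+2\|q\|_F^2.\qquad\square$$

### 4.3. *Complexity Analysis*

**Theorem 4.6.** *Suppose that* (H) *holds and $L\ge0$. Algorithm 1 finds an $\epsilon$-solution, and*

$$K_f\le\Big(\frac1{\bar\theta}+50\sqrt N\Big)(L+3),\qquad K_c\le36000\,\bar\theta N(L+3).$$

*Proof.* By (5), $x^Ts\le1.1N\mu$ whenever the stopping test is made. So a feasibility step is only taken when $\nu>\exp(-L)$, and every initial part of the run has $T\le L+1$. By Lemma 4.5,

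$$E:=\sum_k\theta_kD_k\le600N(L+3).$$

Inequality (4) gives $K_c\le60\,\bar\theta E$.

At most $T/\bar\theta$ feasibility steps have $\theta_k=\bar\theta$. Each of the others has $\theta_k^2D_k=0.52(1-\theta_k)>\frac14$. By the Cauchy-Schwarz inequality, their number is at most

$$2\sum_k\theta_k\sqrt{D_k}\le2\sqrt{TE}\le50\sqrt N(L+3).\qquad\square$$

We have not tried to optimize the constants.

**Corollary 4.7.** *Suppose that* (H′) *holds and $L\ge0$. The method of* [8], *with the values $\theta=1/(7N)$ and $\tau=1/16$ of its complexity theorem, takes at most $7N(L+1)$ feasibility steps and at most $3000(L+3)$ centering steps.*

*Proof.* We show that Algorithm 1 with $\bar\theta=1/(7N)$ always takes $\theta=\bar\theta$, so that the two methods coincide. Take $\xi=1$. By (H′), the vectors

$$a=\sqrt\nu P(w)^{-1/2}\hat x,\qquad a'=\sqrt\nu P(w)^{1/2}\hat s$$

lie in $\mathcal K$. Moreover $q+a\in\mathcal N$ and $q+a'\in\mathcal N^\perp$. Hence

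$$\|v+2q\|_F^2\le\|v-2a\|_F^2+\|v-2a'\|_F^2\le2\|v\|_F^2+4(\|a\|_F+\|a'\|_F)^2.$$

By (5) and (9),

$$\sqrt{0.866}\,(\|a\|_F+\|a'\|_F)\le\langle v,a+a'\rangle=\langle s,\hat x\rangle+\langle x,\hat s\rangle\le\operatorname{tr}(x+s)\le4.19N.$$

So $\|v+2q\|_F^2\le85.5N^2$, and Lemma 2.3 gives $D\le21.5N^2$. Since $\bar\theta^2/(1-\bar\theta)\le1/(42N^2)$, the cap satisfies the step rule. The two counts follow from Lemma 4.5 and (4), with $T\le L+1$ and $\bar\theta/(1-\bar\theta)\le1/(6N)$. □

## 5. LOWER BOUNDS

In both examples, many identical constraints force a small group of variables to move along a parabola. Each step uses up part of the complementarity product of that group, and only centering restores it.

### 5.1. *Second-Order Cone Optimization*

Let $N\ge2$, $M=N-1$, $\mathcal K=\mathcal L^3\times(\mathcal L^1)^M$ and $\xi=1$. For $\kappa\in\{0,1\}$, consider

$$\min\Big\{c^Tx:\ x_1+x_2=1,\quad x_i-\frac{x_3}{\sqrt M}=\kappa\ \ (4\le i\le M+3),\quad x\in\mathcal K\Big\}, \tag{10}$$

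where $c=(1-\kappa)(\frac12;-\frac12;0;\dots;0)+\kappa e$. The problem and its dual are strictly feasible.

For $\kappa=0$, the vectors $x^*=(\frac12;\frac12;0;\dots;0)$ and $s^*=c$ are optimal, so (H′) holds. For $\kappa=1$, the starting point is feasible. In both cases $L=\log(2N/\epsilon)$.

**Theorem 5.1.** *Let $L\ge10$. Every run on* (10) *that ends at an $\epsilon$-solution satisfies*

$$K\,(1+\Gamma)\ge\frac{N-1}4\,(L-10)^2.$$

*Proof.* Put $\kappa_\nu=\kappa+(1-\kappa)\nu$. After eliminating $y$, the equations for $\nu$-feasibility are

$$x_1+x_2=1,\quad x_i=\frac{x_3}{\sqrt M}+\kappa_\nu\ \ (i\ge4),\quad s_1-s_2=1,\quad s_3+\frac1{\sqrt M}\sum_{i\ge4}s_i=\sqrt M\,\kappa_\nu.$$

Let $u=(x_1;x_2;x_3)$, $Q=\operatorname{diag}(1,-1,-1)$ and $\omega=u^TQu$. We claim that all iterates have the form

$$(s_1;s_2;s_3)=Qu,\qquad x_i=s_i=z\quad(i\ge4). \tag{11}$$

This is true at the start. For points of the form (11), the dual equations follow from the primal ones.

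Suppose that (11) holds, and put $\varrho(r)=(1-\theta)\gamma(\mu-r)-\theta r$. We look for a step of the same form. On the scalar blocks, the last equation of (2) reads $2z\Delta z=\varrho(z^2)$. On the first block, $Qu=\omega u^{-1}$, so

$$w=u/\sqrt\omega,\qquad v=\sqrt{\omega/\mu}\;e,\qquad P(w)=2uu^T/\omega-Q.$$

There the equation becomes $\Delta u+P(w)Q\Delta u=\varrho(\omega)u/\omega$, which is equivalent to $2u^TQ\Delta u=\varrho(\omega)$. The linear constraints require

$$\Delta x_2=-\Delta x_1,\qquad\Delta x_3=\sqrt M\big(\Delta z+(1-\kappa)\theta\nu\big). \tag{12}$$

Then $u^TQ\Delta u=\Delta x_1-x_3\Delta x_3$, so the remaining equation can be solved for $\Delta x_1$. The solution of (2) is unique, so the claim follows. We also obtain the exact recursions

$$\begin{aligned}(z^+)^2&=(1-\theta)\big[(1-\gamma)z^2+\gamma\mu\big]+(\Delta z)^2,\\ \omega^+&=(1-\theta)\big[(1-\gamma)\omega+\gamma\mu\big]-(\Delta x_3)^2.\end{aligned}$$

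The first one gives $z^2\ge\mu=\nu$ by induction. Also $z^+\ge z/2$, because $\varrho(z^2)\ge-z^2$. Dividing the two recursions,

$$\frac{\omega^+}{(z^+)^2}+\Big(\frac{\Delta x_3}{z^+}\Big)^2\le\frac{(1-\gamma)\omega+\gamma\mu}{(1-\gamma)z^2+\gamma\mu}\le\frac\omega{z^2}+\gamma.$$

The ratio $\omega/z^2$ starts at $1$ and stays positive. Summing over the run,

$$\sum\Big(\frac{\Delta x_3}{z^+}\Big)^2\le1+\Gamma. \tag{13}$$

On the other hand,

$$\frac{-\Delta z}{z^+}\ge\log\frac z{z^+},\qquad\frac{\theta\nu}{z^+}\le2\theta\sqrt\nu\le4\big(\sqrt\nu-\sqrt{\nu^+}\big).$$

At the last iterate, $Mz^2\le\omega+Mz^2=x^Ts\le\epsilon$. So (12) yields

$$\sum\frac{|\Delta x_3|}{z^+}\ge\sqrt M\Big(\frac12\log\frac M\epsilon-4\Big)\ge\frac{\sqrt M}2\,(L-10).$$

Combining this with (13) by the Cauchy-Schwarz inequality proves the theorem. □

We can now state the main result. For a given problem, consider the least number of steps of a run that has $\Gamma\le B$ and ends at an $\epsilon$-solution. Let $K^*(N,L,B)$ be its supremum over all problems with $N$ cones and all $\xi,\epsilon$ that satisfy (H) and give the value $L$.

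**Theorem 5.2.** *For all $N\ge2$, $L\ge20$ and $B\ge0$,*

$$K^*(N,L,B)=\Theta\Big(\frac{NL^2}{1+B}+\sqrt N\,L\Big),$$

*with absolute constants. The same holds with* (H′) *in place of* (H). *The upper bound is attained by Algorithm 1.*

*Proof.* Theorem 5.1 with $\kappa=0$ gives $K(1+\Gamma)\ge NL^2/32$. Since $\Gamma\le B$ and $\Gamma\le K$, we get both $K\ge NL^2/(32(1+B))$ and $K\ge\sqrt NL/8$.

For the upper bound, apply Theorem 4.6 with

$$\bar\theta=\min\Big\{\frac1{2\sqrt N},\ \frac{1+B}{72000\,N(L+3)}\Big\}.$$

Then $K_c\le(1+B)/2$, and so $K_c\le B$ because $K_c$ is an integer. Moreover $K_c=O(\sqrt NL)$, and $K_f$ has the stated order. □

**Corollary 5.3.** *For $N\ge2$ and $L\ge20$, the method in Corollary 4.7 has $1+K_c=\Theta(L)$ on problem* (10) *with $\kappa=0$.*

*Proof.* Corollary 4.7 gives $K_c=O(L)$ and $K=O(NL)$. Now apply Theorem 5.1. □

**Remark 5.4.** Theorem 5.1 also applies to feasible path-following methods. Take $\kappa=1$, so that $x^Ts=N\mu$ throughout, and stop at the first $\epsilon$-solution. From $Mz^2\le N\mu\le Nz^2$ and $z^+\ge z/2$ we get $1-\theta\ge\frac18$ in every step. If all centering parameters are at most $\sigma<1$, then (3) gives $\Gamma\le8(L+2)\sigma/(1-\sigma)$. For $L\ge20$, therefore,

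$$K=\Omega\Big(\frac{NL^2}{1+\sigma L/(1-\sigma)}\Big).$$

The choices $\sigma=0$, $\sigma=\frac12$ and $\sigma=1-1/\sqrt N$ give the familiar orders $NL^2$, $NL$ and $\sqrt NL$ of affine-scaling, long-step and short-step methods.

### 5.2. *Linear Optimization*

We now replace the cone $\mathcal L^3$ by logarithmically many linear inequalities. Given $N\ge2$ and $L\ge2$, put

$$p=\big\lceil\log_2\big(N(L+\log4N)\big)\big\rceil,\qquad\ell=2p+2,\qquad\rho_j=\exp(2^{p-j}/N)\quad(0\le j\le p).$$

The variables are $z$, $g=g_0$ and $g_1,\dots,g_p$. Starting from $h_0=1$, define the affine functions

$$H_j=h_{j-1}/\sqrt{\rho_j},\qquad G_j=\sqrt{\rho_j}\,g_{j-1},\qquad h_j=H_j+G_j-g_j\qquad(1\le j\le p).$$

Consider the $\ell$ inequalities

$$g_j\le H_j,\quad g_j\le G_j\quad(1\le j\le p),\qquad-g_p\le z\le g_p. \tag{14}$$

Let $f(z)$ be the infimum of $g$ subject to (14) for fixed $z$.

**Lemma 5.5.** *One has $f(z)\ge z^2$ for all $z$, and $f(0)=0$. If $\rho_pz^2\le1$, then $f(z)\le\max\{\rho_pz^2,1/\rho_0\}$.*

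*Proof.* Under (14) we have $h_j\ge g_j$ and

$$h_jg_j=H_jG_j-(H_j-g_j)(G_j-g_j)\le h_{j-1}g_{j-1}.$$

So $z^2\le g_p^2\le h_pg_p\le g$. Setting all variables to zero shows that $f(0)=0$.

For the upper bound, take $g=\max\{\rho_pz^2,1/\rho_0\}$ and $g_j=\min\{H_j,G_j\}$. Then $h_j=\max\{H_j,G_j\}$ and $h_jg_j=g$. Since $\rho_{j-1}=\rho_j^2$, induction gives $1\le h_j/g_j\le\rho_j$. Hence $g_p^2\ge g/\rho_p\ge z^2$, and (14) holds. □

Assuming $N>\ell$, our LO problem is

$$\text{minimize } g\ \text{ subject to (14) and } N-\ell \text{ copies of } z\ge0. \tag{15}$$

The vector $x\in\mathbf R^N$ of slacks determines the variables, so (15) is a problem of the form (P). It is strictly feasible. Its level sets are bounded, because (14) implies $|z|\le g_p$ and $0\le g_j\le\sqrt{\rho_j}\,g_{j-1}$. Hence it has a central path.

We start at the central point with $\mu^0=1/(8N)$, and put $\epsilon=\exp(-L)/4$. A diagonal rescaling, together with a shift of $c$ by a vector in $\operatorname{im}A^T$, turns this point into a feasible start $(\xi e,0,\xi e)$ with $\xi^2=\mu^0$ and the prescribed value of $L$. These changes commute with the steps (2), so we keep the original coordinates.

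**Theorem 5.6.** *Let $0<\beta\le1$, $L\ge2$ and $\beta^3N\ge25600\,\ell^2$. Every run on* (15) *that ends at an $\epsilon$-solution, and whose iterates satisfy $x_is_i\ge\beta\mu$ for all $i$, has*

$$K\,(1+\Gamma)\ge\frac{\beta^3N\,(L-1)^2}{12800\,\ell^2},\qquad\text{where }\ell=O(\log(NL)).$$

*Proof.* All iterates are feasible, so $x^Ts=N\mu$. We may end the run at its first $\epsilon$-solution. Then each step starts with $\mu>\epsilon/N\ge1/\rho_0$. Lemma 5.5, with $\rho_p\le1+2/N$ and $N\mu\le\frac18$, gives

$$z'^2\le f(z')\le z'^2+8\mu\qquad\text{for }|z'|\le2\sqrt{N\mu}. \tag{16}$$

Let $I$ index the inequalities (14), and put

$$\omega=\sum_{i\in I}x_is_i,\qquad W=\frac\omega\mu,\qquad\zeta=\sum_{i\notin I}s_i,\qquad\bar W=\frac{5\ell}\beta.$$

Then $\zeta z=N\mu-\omega$. The hypothesis says that $1024\,\bar W^2\le\beta N$, and so $20\le\bar W\le N/10$.

Initially $W=\ell$. We show that a step from a point with $W\le\bar W$ satisfies

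$$W^+\le W+\frac\gamma3(\bar W-W)-\frac{\beta N}{1536\,\bar W}\cdot\frac{\theta^2}{1-\theta}. \tag{17}$$

In particular, the bound $W\le\bar W$ persists. Put $\eta=\sqrt{\bar W\mu}$, so that $\omega\le\eta^2\le N\mu/10$ and $8\mu\le\eta^2/2$.

*Step 1: the position of the iterate.* Let $s'$ satisfy the dual equations and be nonnegative on $I$. Put $\omega'=\sum_Ix_is_i'$ and $\zeta'=\sum_{i\notin I}s_i'$. For any values of the variables, with slack vector $x'$, we have $g'-g=s'^T(x'-x)$. Restricting to values that satisfy (14) gives

$$f(z')\ge g+\zeta'(z'-z)-\omega'\qquad\text{for all }z'. \tag{18}$$

Take $s'=s$ and use (16).

- The choice $z'=0$ gives $z^2\le g\le N\mu$.
- The choice $z'=z$ gives $g-z^2\le\omega+8\mu\le\frac32\eta^2$.
- The choice $z'=2z$ gives $3z^2\ge N\mu-2\omega-8\mu\ge\frac34N\mu$.

Together with $\zeta z\ge0.9N\mu$, this shows that

$$z\ge\tfrac12\sqrt{N\mu},\qquad\zeta\ge\tfrac34\sqrt{N\mu}. \tag{19}$$

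*Step 2: the coordinates in $I$ must move.* Let $\chi$ be the largest of the numbers $|\Delta x_i|/x_i$ and $|\Delta s_i|/s_i$ with $i\in I$. Let $t>0$ satisfy $t\chi\le1$.

The points $x\pm t\Delta x$ satisfy (14), so $g\pm t\Delta g\ge(z\pm t\Delta z)^2$. Adding the two inequalities gives $t^2(\Delta z)^2\le g-z^2$. Hence $|\Delta z|\le2\chi\eta$.

Next apply (18) to the two vectors $s\pm t\Delta s$. Use $z'=z+\eta$ for the one with the larger $\zeta'$, and $z'=z-\eta$ for the other. Adding and using (16),

$$2t\eta\,|\Delta\zeta|\le f(z+\eta)+f(z-\eta)-2g+2\omega\le5\eta^2.$$

Hence $|\Delta\zeta|\le3\chi\eta$.

Summing the last equation of (2) over $i\notin I$ and dividing by $\zeta z$ gives

$$\frac{\Delta z}z+\frac{\Delta\zeta}\zeta=-\theta+(1-\theta)\gamma\,\frac{W-\ell}{N-W}.$$

By (19), the left side has modulus at most $8\chi\sqrt{\bar W/N}$. The last fraction has modulus at most $2\bar W/N$. Since $(\theta-r)^2\ge\theta^2/2-r^2$ for every $r$, we obtain

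$$\chi^2\ge\frac{N\theta^2}{128\,\bar W}-(1-\theta)\gamma\,\frac{\bar W}{16N}. \tag{20}$$

*Step 3: the motion lowers $W$.* Put $a_i=v_i\Delta x_i/x_i$ and $a_i'=v_i\Delta s_i/s_i$, where $v_i^2=x_is_i/\mu\ge\beta$. By (2),

$$W^+=(1-\gamma)W+\gamma\ell+\frac1{1-\theta}\sum_Ia_ia_i',$$

$$a_i+a_i'=\frac{(1-\theta)\gamma}{v_i}-\big(\theta+(1-\theta)\gamma\big)v_i.$$

The second identity gives

$$\sum_I(a_i+a_i')^2\le(1-\theta)\gamma\Big(\frac\ell\beta+2W\Big)+2\theta^2W.$$

We also have $a_ia_i'\le\frac13(a_i+a_i')^2-\frac16(a_i^2+a_i'^2)$ and $\sum_I(a_i^2+a_i'^2)\ge\beta\chi^2$. With (20), these estimates yield

$$W^+\le W+\gamma\Big(\ell+\frac\ell{3\beta}+1-\frac W3\Big)+\frac{\theta^2}{1-\theta}\Big(\frac23\bar W-\frac{\beta N}{768\,\bar W}\Big).$$

Now $\ell+\ell/(3\beta)+1\le\bar W/3$ and $\frac23\bar W\le\beta N/(1536\,\bar W)$. This proves (17).

*Step 4: summation.* Since $W$ stays positive and starts at $\ell\le\bar W/3$, summing (17) gives

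$$\sum_k\frac{\theta_k^2}{1-\theta_k}\le\frac{512\,\bar W^2}{\beta N}(1+\Gamma)=\frac{12800\,\ell^2}{\beta^3N}(1+\Gamma).$$

Finally, $\theta^2/(1-\theta)\ge\log^2(1-\theta)$, and the stopping condition gives $-\sum_k\log(1-\theta_k)\ge L-\log2$. The Cauchy-Schwarz inequality completes the proof. □

By Lemma 4.1, Algorithm 1 keeps $x_is_i\ge\mu/3$ on LO problems. So for fixed $\beta\le\frac13$, and in the range of Theorem 5.6, the order in Theorem 5.2 is also correct for LO up to a factor $O(\log^2(NL))$.

## 6. CONCLUDING REMARKS

For the steps (2), the optimal worst-case number of iterations is inversely proportional to one plus the centering budget, until it reaches the order $\sqrt NL$. The method of [8] lies on this curve, with $O(NL)$ steps of which only $O(L)$ are centering steps.

Our lower bounds concern first-order steps with a common primal and dual length of at most one. They do not cover higher-order corrections or blockwise targets. For LO, it remains open whether the logarithmic factor and the neighborhood assumption in Theorem 5.6 can be removed.
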